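# Sharp Finite-Particle Rates for Inference-Time Distributional Control of Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pretrained diffusion model can be steered at inference time towards a reward that scores the whole generated distribution. Howard and Nüsken (2026) introduced a weighted interacting particle sampler for this task and proved that it converges weakly. Their theorem has no rate, and it assumes bounded drifts and a well-posed mean-field limit. In this work, we give a sharp quantitative theory of the same sampler for smooth concave rewards of a Hilbert-valued feature mean, a class that includes MMD rewards. We prove well-posedness and allow unbounded drifts. With $N$ particles, the output law attains the optimal regularised objective up to $O(N^{-2})$, and bounded measurable observables satisfy a central limit theorem at rate $N^{-1/2}$. Both rates are optimal. The limiting variance obeys a sharp bound that does not depend on the noise schedule. For bounded feature velocities, a Poincaré inequality yields a particle complexity that is polynomial in the reward strength. The key step is an energy identity in which the implicit part of the weight dynamics cancels.

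## 1 Introduction

**Steering Diffusion and Flow Models.** A diffusion or flow model carries a Gaussian law $p_0$ to a data law $p_1$ through marginals $p_t$. Adding a reward gradient to its drift favours good samples, and Feynman–Kac weights turn this heuristic into a consistent sampler for an exponential tilt of $p_1$ (Wu et al., 2023; Skreta et al., 2025). When the reward scores one sample at a time, classical sequential Monte Carlo theory controls the particle error (Del Moral, 2004).

**Distributional Rewards.** Calibration and diversity are properties of a population. They lead to the problem of maximising $\mathcal R(\mu)-\mathrm{KL}(\mu\|p_1)$ for a nonlinear functional $\mathcal R$. Howard and Nüsken (2026) constructed weighted McKean–Vlasov dynamics that track the maximiser. They also showed that a particle approximation converges against smooth test functions.

**Finite-Particle Guarantees.** That result leaves three gaps. It does not say how many particles are needed. It does not control the objective, since relative entropy is not weakly continuous. Its boundedness hypothesis also fails for the standard flow to a Gaussian mixture. These gaps are not easy to close, because the positions and weights both feed back on the empirical measure, and the weights do so through an implicit equation. A Grönwall estimate of this feedback grows exponentially with the noise level.

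**Contributions.** We strengthen both theorems of Howard and Nüsken (2026) without changing their sampler.

- We prove that the idealised dynamics are well posed for concave feature rewards of any strength (Theorem 3.2).
- We prove an $O(N^{-2})$ objective gap, an expansion of the mean squared error, and a central limit theorem with a sharp variance bound. The constants have no explicit dependence on the dimension and no Grönwall factor in the noise level (Theorem 3.3).
- We deduce polynomial particle complexity under a Poincaré inequality (Corollary 3.4). We also give a rate under exactly the hypotheses of the earlier convergence theorem (Proposition 3.5).

## 2 Background: Mean-Field Steering for Distributional Rewards

We recall the construction of Howard and Nüsken (2026). Let $\partial_tp_t+\nabla\cdot(b_tp_t)=0$, let $s_t=\nabla\log p_t$, and let $\varepsilon_t\ge0$ be a noise schedule. We write $\mu(f)=\int f\,d\mu$ and $D=\partial_t+b_t\cdot\nabla$. Given rewards $\mathcal R_t$ with $\mathcal R_0=0$ and $\mathcal R_1=\mathcal R$, the targets are

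$$\mu_t^*=\arg\max_\mu\mathcal J_t(\mu),\qquad \mathcal J_t(\mu)=\mathcal R_t(\mu)-\mathrm{KL}(\mu\|p_t).$$

Let $\Psi_t(x,\mu)$ and $\Phi_t(x,y,\mu)$ be the first and second variations of $\mathcal R_t$. Let $\tilde\Phi_t$ be $\Phi_t$ centred in $y$ under $\mu$. The weight potential $g_t=b_t\cdot\nabla\Psi_t+\dot\Psi_t$ is defined by the linear equation

$$g_t(x,\mu)=D\Psi_t(x,\mu)+\int\big[b_t(y)\cdot\nabla_y\Phi_t(x,y,\mu)+\tilde\Phi_t(x,y,\mu)\,g_t(y,\mu)\big]\,\mu(dy),\tag{1}$$

where $D$ acts with $\mu$ held fixed. The idealised dynamics are

$$dX_t=\big[b_t+\varepsilon_ts_t+\varepsilon_t\nabla\Psi_t(\cdot,\mu_t)\big](X_t)\,dt+\sqrt{2\varepsilon_t}\,dB_t,\qquad dA_t=g_t(X_t,\mu_t)\,dt,\tag{2}$$

with $X_0\sim p_0$, $A_0=0$ and $\mu_t(f)=\mathbb E[e^{A_t}f(X_t)]/\mathbb E[e^{A_t}]$.

The particle system runs $N$ copies of (2), with independent initial positions and Brownian motions. It replaces $\mu_t$ by

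$$\hat\mu_t^N=\sum_{i=1}^Nw_t^i\delta_{X_t^i},\qquad w_t^i=\frac{e^{A_t^i}}{\sum_je^{A_t^j}},\qquad dA_t^i=\big[g_t(X_t^i,\hat\mu_t^N)+\mathrm{err}_t^i\big]dt.\tag{3}$$

The progressively measurable term $\mathrm{err}^i_t$ is the error made in solving (1). It vanishes if the resulting $N\times N$ linear system is solved exactly.

Theorem 3.2 of Howard and Nüsken (2026) states that $\mu_t=\mu_t^*$ if (2) is well posed. Their Theorem 3.4 further assumes that $\varepsilon$ is bounded, and that both drifts in (2) are bounded and Lipschitz in $(x,\mu)$ for the bounded-Lipschitz metric $d_{\rm BL}$. If $\delta_N:=\mathbb E\int_0^1\sum_iw^i_t|\mathrm{err}^i_t|\,dt\to0$, it gives

$$\mathbb E\sup_{t\le1}\big|\hat\mu_t^N(f)-\mu_t^*(f)\big|\to0\qquad\text{for every }f\in C_b^2.\tag{4}$$

## 3 A Quantitative Theory of Mean-Field Steering

### 3.1 Concave Feature Rewards

**Assumption 3.1.** The rewards are $\mathcal R_t(\mu)=-F_t(\mu(\phi_t))$, where $\phi_t$ takes values in a closed convex subset $\mathcal M$ of the unit ball of a separable Hilbert space $\mathcal H$. Moreover:

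1. $p_0$ is Gaussian, $p_t(x)$ is smooth and positive, and $\varepsilon:[0,1]\to[0,\infty)$ is continuous.
2. $b$, $s$ and $\phi$ are smooth on $[0,1]\times\mathbb R^d$, with derivatives of polynomial growth. The derivatives $\nabla b,\nabla s,\nabla\phi,\nabla^2\phi$ are bounded, and $\partial_t\phi$ has linear growth.
3. $F$ is $C^4$ near $[0,1]\times\mathcal M$ and convex in its second argument, with $F_0=0$. On $[0,1]\times\mathcal M$, its derivatives of orders one to four have operator norm at most $\lambda$, where $\lambda\ge1$.

The class contains rewards built from bounded smooth moments, squared MMD, and positive-definite repulsion kernels. The reward strength $\lambda$ is unrestricted. The bounds in item 2 are used only qualitatively.

### 3.2 Idealised Dynamics

Concavity makes (1) solvable at every measure, and this removes the well-posedness hypothesis.

**Theorem 3.2 (Well-Posedness of the Weighted Dynamics).** *Under Assumption 3.1, equation (1) has a unique $\mu$-integrable solution for every $\mu$ with a finite first moment. The dynamics (2) have a unique solution with $\sup_t\mu_t(|x|)<\infty$, and it satisfies $\mu_t=\mu_t^*$ for all $t$. With an exact solver, the particle system has a unique strong solution on $[0,1]$.*

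Our constants depend only on this solution. Let $\bar g_t$ be $g_t(\cdot,\mu_t^*)$ minus its $\mu_t^*$-mean, and set

$$W_t=\exp\int_0^t\bar g_u(X_u)\,du,\qquad m_t=\mu_t^*(\phi_t),\qquad H_t=\nabla^2F_t(m_t),\qquad G_t=\sup_x\|\nabla\phi_t(x)\|_{\rm op}.$$

Perturbations will be shown to grow at a rate no larger than

$$\kappa_t=\sup_x\bar g_t(x)+\big(\|H_t\|_{\rm op}\,\mu_t^*(|D\phi_t|^2)\big)^{1/2}+\|(\dot H_t)_-\|_{\rm op},$$

where $(\cdot)_-$ denotes the negative part. This rate does not depend on $\varepsilon$.

Let $\rho_t\ge0$ be measurable and satisfy $\rho_t\operatorname{Var}_{\mu_t^*}(f)\le\mu_t^*(|\nabla f|^2)$ for all smooth $f\in L^2(\mu_t^*)$. The choice $\rho_t=0$ is always allowed. Define

$$T=1+\int_0^1\varepsilon_tG_t^2\,dt,\qquad \Lambda=\sup_{t}\sup_{k\ge1}\frac{\big\|2+|D\phi_t(X_t)|\big\|_{L^k}}{k},$$

$$\mathsf w=\sup_t\|W_t\|_{L^{50}},\qquad S=\sup_{s\le t}\exp\int_s^t(\kappa_u-\varepsilon_u\rho_u)\,du.$$

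The first three quantities are always finite. We put $S=\infty$ if $\kappa$ is not integrable.

### 3.3 Finite-Particle Dynamics

Let $\bar\mu_t^N=\mathbb E\hat\mu_t^N$. This is the law of one particle drawn according to the weights, that is, the output law of the sampler.

**Theorem 3.3 (Sharp Convergence of the Weighted Particle System).** *Under Assumption 3.1, there is a finite constant $C\le(\lambda T\Lambda\mathsf wS)^{n_0}$, with $n_0$ absolute, such that the following holds. Suppose that $\int_0^1\max_i|\mathrm{err}^i_t|\,dt\le\delta\le1/C$ almost surely. Then for all $N\ge1$ and $t\in[0,1]$:*

**(i) Objective gap.**
$$\mathrm{KL}(\bar\mu_t^N\|\mu_t^*)\le\mathcal J_t(\mu_t^*)-\mathcal J_t(\bar\mu_t^N)\le C\,(N^{-1}+\delta)^2 .$$

**(ii) Fluctuations.** *For each measurable $f$ with $|f|\le1$ there is $\sigma_t^2(f)\le C$, independent of $N$ and $\delta$, such that*
$$\Big|\,\mathbb E\big|\hat\mu_t^N(f)-\mu_t^*(f)\big|^2-\frac{\sigma_t^2(f)}N\Big|\le C\,(N^{-1/2}+\delta)(N^{-1}+\delta).$$
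*If $\delta=o(N^{-1/2})$, then $\sqrt N\,(\hat\mu_t^N(f)-\mu_t^*(f))\Rightarrow\mathcal N(0,\sigma_t^2(f))$.*

**(iii) Variance bound.** *For every noise schedule,*
$$\sigma_t^2(f)\le\exp\Big(\int_0^t\kappa_u\,du\Big)\operatorname{Var}_{\mu_t^*}(f).$$

**(iv) Uniformity in time.** *For $f\in C_b^2$, the left side of (4) is at most $C_f(N^{-1/2}+\delta)$. Here $C_f$ depends on $f$ and the model, but not on $N$ or $\delta$.*

**Idea of the Proof.** We view the particles as independent copies of (2) perturbed by one common random control. To first order, this control solves a deterministic linear Volterra equation driven by martingale noise. We bound the resolvent of that equation using the negative Hessian of $\mathcal J_t$ as an energy. The implicit term in (1) cancels in the derivative of the energy, and the diffusive feedback only dissipates it. A stopping argument then absorbs the quadratic remainder.

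**Polynomial Particle Complexity.** In general, $\mathsf w$ and $S$ can be exponential in $\lambda$. Since $T$ enters only polynomially, we can afford to suppress both by raising the noise level.

**Corollary 3.4.** *Suppose in addition that $|D\phi_t|\le\Lambda_0$, $G_t\le G$ and $\rho_t\equiv\rho>0$. There is $C_0\ge1$, polynomial in $\lambda$ and $\Lambda_0$, such that for $\varepsilon_t\equiv C_0^2/\rho$ the constant $C$ is bounded by a fixed polynomial in $\lambda$, $\Lambda_0$ and $G^2/\rho$. With an exact solver, $\lceil\sqrt{C/\Delta}\,\rceil$ particles then give an objective gap of at most $\Delta$.*

**General Rewards.** Outside Assumption 3.1, a standard coupling still gives a rate in every case covered by (4).

**Proposition 3.5.** *Assume the hypotheses stated before (4), with $p_0$ Gaussian. Then the left side of (4) is at most $C_f(\vartheta_N+\delta_N)$. Here $\vartheta_N$ equals $N^{-1/2}$ if $d=1$, $N^{-1/2}\log(1+N)$ if $d=2$, and $N^{-1/d}$ if $d\ge3$.*

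## 4 Examples

### 4.1 Optimality of the Rates

Take $b=0$, $\varepsilon=0$, $p_t=p_0$ and $\mathcal R_t(\mu)=t\lambda\mu(\phi)$, with $\phi(x)=\tanh x_1$. The algorithm is then self-normalised importance sampling with weight $w=e^{\lambda\phi}/p_0(e^{\lambda\phi})$. Since $w$ is bounded above and away from zero, Taylor expansion gives, uniformly in $x$,

$$\frac{d\bar\mu_1^N}{d\mu_1^*}(x)=\mathbb E\,\frac{N}{w(x)+\sum_{j\ge2}w(X_0^j)}=1-\frac{w(x)-\mu_1^*(w)}N+O(N^{-3/2}).$$

Hence $N^2\,\mathrm{KL}(\bar\mu_1^N\|\mu_1^*)\to\frac12\operatorname{Var}_{\mu_1^*}(w)>0$, so the rate in (i) is optimal for this sampler.

The limiting variance is $\sigma_1^2(f)=\mu_1^*\big(w\,(f-\mu_1^*(f))^2\big)$, and $\kappa_t=\lambda(1-\mu_t^*(\phi))$. Testing with indicators of $\{x_1>n\}$ shows that

$$\sup_f\frac{\sigma_1^2(f)}{\operatorname{Var}_{\mu_1^*}(f)}=\sup w=\exp\int_0^1\kappa_t\,dt.$$

The constant in (iii) therefore cannot be lowered.

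### 4.2 Tilting Gaussian Mixtures with an MMD Reward

Let $p_1=\pi*\mathcal N(0,\varsigma^2I)$, with $\pi$ compactly supported and $\varsigma>0$. Use the exact flow of the linear interpolant from $\mathcal N(0,I)$, with denoiser $\hat x_1$. Let

$$\mathcal R_t(\mu)=-t\lambda_0\,\mathrm{MMD}^2\big(\hat x_1(t,\cdot)\#\mu,\ \nu\big)$$

for a Gaussian kernel $k$ and a law $\nu$ with a finite first moment. This includes the exact-flow version of the first experiment of Howard and Nüsken (2026).

Put $\varsigma_t^2=(1-t)^2+t^2\varsigma^2$, and let $\bar y_t(x)$ be the posterior mean of the mixture centre. Then

$$s_t=\frac{t\bar y_t-x}{\varsigma_t^2},\qquad \hat x_1=\bar y_t-t\varsigma^2s_t,\qquad b_t=\hat x_1+(1-t)s_t.$$

The function $\bar y_t$ is bounded, its spatial derivatives are $O(t)$, and its time derivative has linear growth. So Assumption 3.1 holds with $\phi_t=k(\hat x_1,\cdot)$, and $G_t=O(t)$. In contrast, the drift in (2) equals $\varsigma_t^{-2}(t\varsigma^2-1+t-\varepsilon_t)x+O(1)$. For small $t$ it is unbounded under every schedule, so (4) was not known here.

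The potential $\bar g_t$ is bounded. Indeed, by (5) below it equals $-2t\lambda_0\nabla U_t(\hat x_1)\cdot D\hat x_1$ up to a bounded term, where $U_t=\int k(\cdot,y)\,(\hat x_1\#\mu_t^*-\nu)(dy)$. The first moments give $|\nabla U_t(y)|=O(1/(1+|y|))$, while $t|D\hat x_1|=O(1+|\hat x_1|)$.

It follows that $W_t$ and $1/W_t$ are bounded independently of $\varepsilon$, and hence so are $\mathsf w$, $\Lambda$ and $S$. The constant $C$ is therefore polynomial in $1+\int_0^1t^2\varepsilon_t\,dt$. In particular, it is uniform over all truncations $\varepsilon_t=\min\{(1-t)/t,\,n\}$ of the memoryless schedule.

## 5 Discussion

**Limitations.** Like (4), our results concern continuous time, exact scores and no resampling. Howard and Nüsken (2026) extend (4) to a bounded number of resampling times, and we do not quantify that extension. The two sets of hypotheses are not nested. Theorem 3.3 drops bounded drifts and assumed well-posedness, but it needs Assumption 3.1 and a uniform bound on the solver error. Proposition 3.5 covers the remaining cases of (4), at a rate that depends on the dimension. We have not optimised the exponents $50$ and $n_0$.

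**Conclusion and Future Directions.** For concave feature rewards, mean-field steering has the same orders of bias and variance as importance sampling with a known tilt. Its limiting variance stays bounded however much noise is injected. Natural next steps are resampling, time discretisation, and entropy or transport rewards.

# Appendix

Appendix A places the results in the literature and states the standard tools we use. Appendix B contains the proofs.

## A Background

### A.1 Related Work

**Weighted Particles.** Non-asymptotic bounds for pointwise steering treat potentials that are fixed in advance (Strasman et al., 2026; Zhu and Lu, 2026). Beskos et al. (2016) prove limit theorems for discrete-time schemes that adapt through finitely many statistics. Le Cavil et al. (2016) study weights driven by a mollified density, and Lazić et al. (2026) prove qualitative convergence for pure reweighting flows. The closest work is that of Howard and Nüsken (2026), to whom the dynamics (1)–(3) are due. Our use of $L^2$ estimates along a moving target follows Eberle and Marinelli (2013). That strong Langevin noise flattens pointwise weights is also known; see, for example, Kim et al. (2026).

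**Equally Weighted Particles.** Lacker (2023) established the $N^{-2}$ entropy rate for pairwise interacting diffusions, and Arnese and Lacker (2026) treat nonlinear interactions. Those systems carry no weights. Sharrock et al. (2026) study the $N$-particle Gibbs law for convex functions of a feature mean. They obtain an entropy error of order $N^{-2}$, and $N^{-4}$ after a correction. That law is an equilibrium which must still be sampled, whereas Theorem 3.3 concerns the output of a finite-time sampler.

**Techniques.** Comparison with independent copies by Girsanov's theorem is classical (Shiga and Tanaka, 1985). Delarue and Tse (2021) derive weak error bounds from the linearised flow. Chen et al. (2020) use convexity to bound fluctuations of mean-field networks. Identity (7) below is standard in mean-field optimisation (Nitanda et al., 2022; Sharrock et al., 2026).

### A.2 Standard Tools

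**Martingale Representation.** Let $P$ be the law of $(X_0,B)$, and write $[\,\cdot\,]_q$ for the $L^q(P)$ norm. A square-integrable $Y$ with values in a separable Hilbert space can be written as

$$Y=PY+Y^\circ+\int_0^1Z_s\,dB_s,\qquad Y^\circ=P(Y\mid X_0)-PY.$$

Put $Y^\sharp=(\int_0^1|Z_s|^2ds)^{1/2}$, using the Hilbert–Schmidt norm. The Burkholder–Davis–Gundy (BDG) inequalities hold in Hilbert spaces with constants depending only on the exponent (Marinelli and Röckner, 2016). Together with Doob's inequality, they give $[Y^\sharp]_q\le c_q[Y]_q$ for $1<q<\infty$.

**Linear Parabolic Equations.** Call $u(t,x)$ *tame* if it is smooth in $x$, and if $u$ and each of its $x$-derivatives is $O(e^{c|x|})$ for some $c$, uniformly in $t$. Consider
$$\partial_tu=\varepsilon_t\Delta u+\beta\cdot\nabla u+Vu+j,$$
or its time reversal, with tame initial data. Suppose that $\beta$ and $V$ are continuous and tame, $\beta$ is Lipschitz in $x$, and $V$ has linear growth. Suppose that $j$ is a tame function times an integrable function of $t$.

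The Feynman–Kac formula then gives a tame solution that is absolutely continuous in $t$. This follows by differentiating under the expectation. No ellipticity is needed, because the noise is additive and the diffusion started at $x$ is bounded by a constant times $1+|x|+\sup_t|\int_0^t\sqrt{2\varepsilon}\,dB|$.

Since $p_t$ is a Lipschitz image of a Gaussian, tame functions are integrable against bounded tilts of $p_t$. This justifies the differentiations and integrations by parts below.

## B Proofs

Throughout, $c$ depends only on the exponents in use, and $C$ is finite and bounded by a fixed power of $\lambda T\Lambda\mathsf wS$. Constants $c'$ may depend on the model and the test function, but not on $N$ or $\delta$. We often omit time indices.

### B.1 Proof of Theorem 3.2

**1) Solving the implicit equation.** Given $\mu$, put $m=\mu(\phi)$, $\theta=\nabla F_t(m)$ and $H=\nabla^2F_t(m)$. Then $\Psi=-\langle\theta,\phi\rangle$ and $\Phi(x,y)=-\langle\phi(x),H\phi(y)\rangle$. Equation (1) becomes

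$$g=-\langle\theta,D\phi\rangle-\langle a,\phi\rangle,\qquad a=\partial_t\nabla F_t(m)+H\big[\mu(D\phi)+\operatorname{Cov}_\mu(\phi,g)\big].\tag{5}$$

Let $\Sigma$ be the covariance operator of $\phi$ under $\mu$, so that $0\le\Sigma\le I$. Eliminating $g$ gives

$$(I+H\Sigma)\,a=\partial_t\nabla F_t(m)+H\mu(D\phi)-H\operatorname{Cov}_\mu(\phi,\langle\theta,D\phi\rangle).\tag{6}$$

Since $H\ge0$, the operator $I+H\Sigma$ has inverse $I-H^{1/2}(I+H^{1/2}\Sigma H^{1/2})^{-1}H^{1/2}\Sigma$, of norm at most $1+\lambda$. So (1) has a unique solution.

**2) The target path.** Let $\pi_{t,m}\propto p_te^{-\langle\nabla F_t(m),\phi_t\rangle}$. The map $(t,m)\mapsto m-\pi_{t,m}(\phi_t)$ is $C^1$. On $[0,1]\times\mathcal M$ its time derivative is bounded, and its $m$-derivative $I+\Sigma H$ has a uniformly bounded inverse. It vanishes at $(0,p_0(\phi_0))$.

The implicit function theorem continues this zero to a $C^1$ curve $m_t\in\mathcal M$. The curve has bounded speed, so it extends to all of $[0,1]$. Put $\mu_t^*=\pi_{t,m_t}$. For any $\mu$, with $m=\mu(\phi_t)$, direct substitution gives

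$$\mathcal J_t(\mu_t^*)-\mathcal J_t(\mu)=\mathrm{KL}(\mu\|\mu_t^*)+F_t(m)-F_t(m_t)-\langle\nabla F_t(m_t),m-m_t\rangle.\tag{7}$$

By convexity, $\mu_t^*$ is the unique maximiser.

Let $g^*$ be $D$ applied to the function $(t,x)\mapsto\Psi_t(x,\mu_t^*)$. The continuity equation gives $\frac d{dt}\mu_t^*(u)=\mu_t^*(Du)+\operatorname{Cov}_{\mu_t^*}(u,g^*)$. Taking $u=\phi$ shows that the bracket in (5), evaluated at $(\mu_t^*,g^*)$, equals $\dot m_t$. Hence $g^*$ solves (5), and $g^*=g_t(\cdot,\mu_t^*)$.

With $L=\Delta+\nabla\log\mu_t^*\cdot\nabla$, we thus have, for tame functions,

$$\tfrac d{dt}\mu_t^*(u)=\mu_t^*(Du+\bar gu),\qquad \mu_t^*(u\,Lu')=-\mu_t^*(\nabla u\cdot\nabla u').\tag{8}$$

**3) Existence.** Let $X$ solve the Lipschitz SDE obtained by putting $\mu_t=\mu_t^*$ in (2). Its generator is $b\cdot\nabla+\varepsilon L$. For tame $f$, let $f_s$ solve $Df_s+\varepsilon Lf_s+\bar gf_s=0$ with $f_t=f$. By (8), $\mu_s^*(f_s)$ is constant in $s$. Therefore

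$$P[W_tf(X_t)]=\mu_t^*(f),\tag{9}$$

so $X$ solves (2). The variable $\sup_t|X_t|$ is sub-Gaussian, and $D\phi$ and $\bar g$ have linear growth. Hence $\Lambda$ and $\mathsf w$ are finite. By (9), $\mu_t^*(|D\phi_t|^2)\le C$.

**4) Dependence on the measure.** Define

$$v=(1,\phi,D\phi)\in\mathcal V:=\mathbb R\oplus\mathcal H\oplus\mathcal H,\qquad\chi=(\phi,\ \phi\otimes\phi,\ D\phi,\ \phi\otimes D\phi),$$

and let $\bar\chi_t=\chi_t-\mu_t^*(\chi_t)$. For $\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})\in\mathcal V$, write

$$\gamma^\xi=\langle\xi,v\rangle,\qquad\psi^\xi=\langle\xi^{(3)},\phi\rangle,\qquad u^\xi=\sqrt{\varepsilon/2}\;\nabla\psi^\xi.$$

Put $\mathbf c_t(\mu)=(-\mu(g),-a,-\theta)$. Then $g-\mu(g)=\gamma^{\mathbf c_t(\mu)}$ and $\Psi=\psi^{\mathbf c_t(\mu)}$.

By (6), $\mathbf c_t(\mu)$ is a $C^2$ function of $\mu(\chi)$. It is affine in the last two components. Its coefficients depend on the first two components, and their derivatives up to order two are bounded by $C$ on the convex set of attainable moments. Let $J_t$ be its derivative at $\mu_t^*(\chi)$, and put $z=\mu(\bar\chi_t)$. Since $|\mu_t^*(\chi)|\le C$, Taylor's theorem gives $|\mathbf c_t(\mu_t^*)|+\|J_t\|_{\rm op}\le C$ and

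$$|\mathbf c_t(\mu)-\mathbf c_t(\mu_t^*)|\le C|z|,\qquad|\mathbf c_t(\mu)-\mathbf c_t(\mu_t^*)-J_tz|\le C|z|^2.\tag{10}$$

**5) Uniqueness.** For any solution in the stated class, $\xi_t=\mathbf c_t(\mu_t)-\mathbf c_t(\mu_t^*)$ is deterministic and bounded. Since $\mathbb Ee^{A_t}=\exp\int_0^t\mu_s(g_s(\cdot,\mu_s))\,ds$, Girsanov's theorem gives

$$\mu_t(\bar\chi_t)=P\big[W_t\bar\chi_t(X_t)(e^{U_t}-1)\big],\qquad U_t=\int_0^t\big(\gamma^\xi-\tfrac12|u^\xi|^2\big)(X_s)\,ds+\int_0^tu^\xi(X_s)\cdot dB_s.$$

The exponential moments of $|U_t|$ are bounded in $t$, and $[U_t]_2^2\le c'\int_0^t|\xi_s|^2ds$, where $c'$ may depend on $\sup|\xi|$. By (10), $|\xi_t|^2\le c'\int_0^t|\xi_s|^2ds$. Thus $\xi=0$, and the solution is the one from step 3.

Finally, the exact-solver particle system has locally Lipschitz coefficients. Its positional drift has linear growth, uniformly in the weights, and $|g_t(X_t^i,\hat\mu_t^N)|\le c'(1+\max_j|X_t^j|)$. So it does not explode. ∎

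### B.2 Proof of Theorem 3.3

From now on, $X_t$ and $W_t$ denote the idealised process, viewed as functionals of $\omega=(X_0,B)$. Every functional used below has finite moments of all orders under $P$. We write $\|\cdot\|_p$ for the $L^p$ norm on the probability space of the particles. The symbol $\mathsf n$ denotes a nonnegative random variable with $\|\mathsf n\|_{24}\le cN^{-1/2}$, which may change from line to line.

#### Shifted independent particles

Let $u^i$ be progressively measurable processes with $\int_0^1|u_s^i|^2ds\le\alpha^2\le r^2$. Here $\alpha\ge0$ is random, and $r$ is at most a small absolute constant. Put $\omega^i=(X_0^i,\,B^i+\int_0^\cdot u^i_s\,ds)$ and

$$P^NY=\frac1N\sum_iY(\omega^i),\qquad\mathsf M(Y)=\frac1N\sum_i\Big[Y^\circ(X_0^i)+\int_0^1Z_s(\omega^i)\,dB_s^i\Big].$$

The map $\mathsf M$ is linear and commutes with deterministic bounded operators.

**Lemma B.1.** *Let $Y,Y'$ be Hilbert-valued functionals, and let $1\le p<q<\infty$.*

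(a) $\|Y(\omega^i)\|_p\le c[Y]_q$.

(b) *We have $P^NY-PY=\mathsf M(Y)+\frac1N\sum_i\int_0^1Z_s(\omega^i)u_s^i\,ds$, and the last term has norm at most $\alpha P^NY^\sharp$. Moreover, $\mathbb E\mathsf M(Y)=0$ and $\|\mathsf M(Y)\|_p\le c[Y]_q$. If $p\ge2$, then $\|\mathsf M(Y)\|_p\le cN^{-1/2}[Y]_q$.*

(c) $|P^NY-PY|\le[Y]_{48}\,(c\alpha+\mathsf n)$.

(d) $|\mathbb E\langle\mathsf M(Y),\mathsf M(Y')\rangle|\le cN^{-1}[Y]_{4/3}[Y']_{48}$.

*Proof.* (a) Let $\mathcal D^i=\exp(-\int u^i\cdot dB^i-\frac12\int|u^i|^2ds)$. Each of its positive and negative moments is bounded by a constant. Under $\mathcal D^i\mathbb P$, the law of $\omega^i$ is $P$. Hölder's inequality gives the claim.

(b) The martingale representation of $Y$ holds at $\omega^i$ under $\mathcal D^i\mathbb P$, and hence under the equivalent measure $\mathbb P$. Averaging over $i$ gives the identity, and Cauchy–Schwarz bounds its last term. The first moment bound follows by applying BDG and (a) to each summand, and this also shows that each summand is centred.

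Since the $B^i$ are independent, the integral part of $\mathsf M(Y)$ has bracket $N^{-1}P^N((Y^\sharp)^2)$. The initial part is an average of independent centred variables. The BDG and Marcinkiewicz–Zygmund inequalities give the last bound.

(c) Put $Y^{(0)}=Y$ and $Y^{(k+1)}=(Y^{(k)})^\sharp$, so that $[Y^{(k)}]_{48}\le c_{48}^k[Y]_{48}$. Take $r\le1/(2c_{48})$. Then $\alpha^kP^NY^{(k)}\to0$ in $L^1$ by (a). Iterating (b) therefore gives

$$|P^NY-PY|\le\sum_{k\ge1}\alpha^kPY^{(k)}+\sum_{k\ge0}r^k|\mathsf M(Y^{(k)})|.$$

The first sum is at most $c\alpha[Y]_{48}$. The second has $L^{24}$ norm at most $cN^{-1/2}[Y]_{48}$.

(d) By the Itô isometry, the left side is at most $N^{-1}|P\langle Y^\circ,Y'^\circ\rangle|+N^{-1}\mathbb EP^N(Y^\sharp Y'^\sharp)$. Apply Hölder's inequality with exponents $6/5$ and $6$, followed by (a). ∎

#### Linear response

Let $\mathbb L=L^2([0,1],(1+\varepsilon_sG_s^2)\,ds;\mathcal V)$. The underlying measure has mass $T$. Put $\Theta=(\int_0^1|v_s(X_s)|^2ds)^{1/2}\ge1$. For $\xi\in\mathbb L$,

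$$\int_0^1\sup_x|u^\xi_s(x)|^2ds\le|\xi|_{\mathbb L}^2,\qquad\int_0^1|\gamma_s^\xi(X_s)|\,ds\le\Theta\,|\xi|_{\mathbb L}.\tag{11}$$

Minkowski's inequality gives $[\Theta]_k\le\Lambda k$ for $k\ge2$. So there is a small absolute $c_0$ such that $Pe^{r\Theta}\le2$ and $[\Theta^2e^{r\Theta}]_{2400}\le C$ for all $r\le c_0/\Lambda$. We consider only such $r$.

Fix $t$ and a Hilbert-valued function $f$ of at most exponential growth. Let $Y_f=W_tf(X_t)$, with martingale integrand $Z$. Define a random linear operator $Y_f'$ on $\mathbb L$ and a scalar $Y_f''$ by

$$Y_f'\xi=\int_0^t\big[Z_su_s^\xi(X_s)+Y_f\,\gamma_s^\xi(X_s)\big]ds,\qquad Y_f''=|Y_f|\,\Theta^2e^{r\Theta}.$$

The Hilbert–Schmidt norm of $Y_f'$ is at most $Y_f^\sharp+|Y_f|\Theta$. Hence $[Y_f]_q+[Y_f']_q\le c[Y_f'']_q$ for $q>1$. Hölder's inequality, with $\frac1{48}=\frac1{50}+\frac2{2400}$, gives

$$[Y_f'']_{48}\le C\quad\text{if }|f|\le2\text{ or }f=\bar\chi_t.\tag{12}$$

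For general $f$, Hölder's inequality and (9) give

$$[Y_f'']_{4/3}\le[W_t^{1/2}f(X_t)]_2\,[W_t^{1/2}\Theta^2e^{r\Theta}]_4\le C\mu_t^*(|f|^2)^{1/2}.\tag{13}$$

The *response operator* is $\mathsf R_t^f=PY_f'$. For tame $f$, it has the representation

$$\mathsf R_t^f\xi=\mu_t^*(fh_t^\xi),\qquad\text{where}\quad Dh^\xi=\varepsilon L(h^\xi-\psi^\xi)+\gamma^\xi,\quad h_0^\xi=0.\tag{14}$$

To see this, take $f$ scalar and $f_s$ as in step 3 of Section B.1. Itô's formula gives $Z_s=\sqrt{2\varepsilon_s}\,W_s\nabla f_s(X_s)$. By (9),
$$\mathsf R_t^f\xi=\int_0^t\mu_s^*\big(\varepsilon\nabla f_s\cdot\nabla\psi^\xi+f_s\gamma^\xi\big)ds.$$
By (8), the integrand equals $\frac d{ds}\mu_s^*(f_sh_s^\xi)$, which proves (14).

The next lemma uses the particular form of the weight equation (1).

**Lemma B.2 (Energy Estimate).** *Let $h$ be a tame solution of*

$$Dh=\varepsilon L(h-\psi^\zeta-\psi)+\gamma^\zeta+\gamma,\qquad\zeta_t=J_t\,\mu_t^*(\bar\chi_th_t),$$

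*where $\psi$ and $\gamma$ are tame functions multiplied by square-integrable functions of time. Write $\mu=\mu_t^*$, $H=H_t$, $\bar h=h-\mu(h)$ and $\bar\phi=\phi-m_t$. Set*

$$y=\mu(\bar\phi\bar h),\qquad\tilde h=\bar h+\langle Hy,\bar\phi\rangle,\qquad\mathcal E=\mu(\bar h^2)+\langle y,Hy\rangle.$$

*Then $\mathcal E\le\mu(\tilde h^2)\le(1+\lambda)\mathcal E$. Moreover, for almost every $t$,*

$$\dot{\mathcal E}\le\kappa\mathcal E-2\varepsilon\mu(|\nabla\tilde h|^2)+2\varepsilon\mu(\nabla\tilde h\cdot\nabla\psi)+2\mu(\tilde h\gamma).\tag{15}$$

*Proof.* The map $\bar h\mapsto\tilde h$ is self-adjoint on $L^2(\mu)$, with spectrum in $[1,1+\lambda]$. Since $\mathcal E=\mu(\bar h\tilde h)$, the first claim follows.

The vector $\zeta$ is the derivative of $\mathbf c_t$ at $\mu$ in the direction $\bar h\mu$. We differentiate (5) in this direction, recalling that its bracket equals $\dot m_t$ at $\mu$. The derivative of $m$ is $y$, and the derivative of the bracket is

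$$\beta=\mu(\bar hD\phi)+\mu(\bar\phi\,\bar g\,\bar h)+\mu(\bar\phi\,\gamma^\zeta).$$

Since $\dot H=\partial_t\nabla^2F_t(m_t)+\nabla^3F_t(m_t)[\dot m_t]$, the derivative of $a$ is $\dot Hy+H\beta$. Thus

$$\psi^\zeta=-\langle Hy,\phi\rangle,\qquad\gamma^\zeta=-\langle Hy,D\phi\rangle-\langle\dot Hy+H\beta,\phi\rangle+\text{const}.$$

Put $j=\varepsilon L(\tilde h-\psi)+\gamma$, so that $D\bar h=j+\gamma^\zeta+\text{const}$. By (8), we have $\dot y=\beta+\mu(\bar\phi j)$, and

$$\tfrac d{dt}\mu(\bar h^2)=\mu(\bar g\bar h^2)+2\mu(\bar hj)-2\langle Hy,\mu(\bar hD\phi)\rangle-2\langle y,\dot Hy\rangle-2\langle Hy,\beta\rangle,$$

$$\tfrac d{dt}\langle y,Hy\rangle=\langle y,\dot Hy\rangle+2\langle Hy,\beta\rangle+2\mu(\langle Hy,\bar\phi\rangle\,j).$$

The implicit term $\beta$ cancels in the sum, leaving

$$\dot{\mathcal E}=\mu(\bar g\bar h^2)-2\langle Hy,\mu(\bar hD\phi)\rangle-\langle y,\dot Hy\rangle+2\mu(\tilde hj).$$

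We have $|y|^2\le\mu(\bar h^2)$ and $2\langle y,Hy\rangle^{1/2}\mu(\bar h^2)^{1/2}\le\mathcal E$. So each of the first three terms is at most $\mathcal E$ times the corresponding summand of $\kappa$. Integrating the last term by parts gives (15). ∎

Define the feedback operator on $\mathbb L$ by $(\mathsf K\xi)_t=J_t\mathsf R_t^{\bar\chi_t}\xi$. Call an operator *causal* if, for every $t$, its output on $[0,t]$ depends only on its input on $[0,t]$.

**Lemma B.3.** *The operator $I-\mathsf K$ has a causal inverse, and $\|(I-\mathsf K)^{-1}\|_{\rm op}\le C$.*

*Proof.* By (12), $|(\mathsf K\xi)_t|\le C|\xi1_{[0,t]}|_{\mathbb L}$. Hence $\|\mathsf K^n\|_{\rm op}^2\le(C^2T)^n/n!$, and the Neumann series gives a bounded causal inverse. This settles the case $S=\infty$.

Otherwise, suppose that $\xi=\mathsf K\xi+n$. By (14), Lemma B.2 applies to $h^\xi$ with $\zeta=\mathsf K\xi$, $\psi=\psi^n$ and $\gamma=\gamma^n$. The Poincaré inequality gives $\mu_t^*(|\nabla\tilde h|^2)\ge\rho_t\mathcal E$. Young's inequality in (15) then yields

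$$\dot{\mathcal E}\le(\kappa_t-\varepsilon_t\rho_t+1)\,\mathcal E+C(1+\varepsilon_tG_t^2)|n_t|^2,\qquad\mathcal E_0=0.$$

So $\mathcal E_t\le CS|n|_{\mathbb L}^2$. Since $|(\mathsf K\xi)_t|^2\le C\mathcal E_t$, we obtain $|\xi|_{\mathbb L}\le C|n|_{\mathbb L}$. ∎

#### Expansion of the particle system

Let $\hat\xi_t=\mathbf c_t(\hat\mu_t^N)-\mathbf c_t(\mu_t^*)$. Let $\tau$ be the first time at which $|\hat\xi1_{[0,t]}|_{\mathbb L}=r$, with $\tau=1$ if there is none. Set

$$\xi=\hat\xi1_{[0,\tau]},\qquad\alpha=|\xi|_{\mathbb L}\le r,\qquad u_s^i=u_s^\xi(X_s^i).$$

By (11), Lemma B.1 applies to these shifts. For $t\le\tau$, pathwise uniqueness gives $X_t^i=X_t(\omega^i)$. Differentiating $\log w_t^i$ then shows that, for $t\le\tau$, the measure $\hat\mu_t^N$ equals

$$\tilde\mu_t:=\frac1N\sum_iW_t(\omega^i)\,e^{\Gamma_t^i+\mathsf d_t^i}\,\delta_{X_t(\omega^i)},$$

where

$$\Gamma_t^i=\int_0^t\gamma_s^\xi(X_s(\omega^i))\,ds,\qquad\mathsf d_t^i=\int_0^{t\wedge\tau}\Big(\mathrm{err}_s^i-\sum_jw_s^j\,\mathrm{err}_s^j\Big)ds.$$

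We use this formula to define $\tilde\mu_t$ for all $t$. We have $|\Gamma_t^i|\le\alpha\Theta(\omega^i)$ and $|\mathsf d_t^i|\le2\delta\le2$. Expanding the exponential and applying Lemma B.1(b) to $Y_f$ gives

$$\tilde\mu_t(f)-\mu_t^*(f)=\mathsf M(Y_f)+\mathsf R_t^f\xi+(P^NY_f'-PY_f')\xi+R_f,\qquad|R_f|\le c(\alpha^2+\delta)\,P^NY_f''.\tag{16}$$

By Lemma B.1(c), the last two terms of this expansion have total norm at most

$$c\,[Y_f'']_{48}\,\big(\alpha^2+\delta+(\alpha+\delta)\,\mathsf n\big).\tag{17}$$

Define the $\mathbb L$-valued functionals $\mathsf Y=(J_tW_t\bar\chi_t(X_t))_{t\le1}$ and $\Xi=(I-\mathsf K)^{-1}\mathsf Y$. Then $P\Xi=0$. By (12), Minkowski's inequality and Lemma B.3, $[\Xi]_{48}\le C$. Write $\eta=N^{-1}+\delta$.

**Lemma B.4.** *One can choose $r\ge1/C$ such that, whenever $\delta\le1/C$,*

$$\|\alpha\|_{12}\le C(N^{-1/2}+\delta),\qquad\mathbb P(\tau<1)\le CN^{-6},\qquad\big\|\,|\xi-\mathsf M(\Xi)|_{\mathbb L}\big\|_6\le C\eta.$$

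*Proof.* Put $n=1_{[0,\tau]}(\xi-\mathsf K\xi-\mathsf M(\mathsf Y))$. Apply (16) and (17) with $f=\bar\chi_t$. They show that $z_t=\tilde\mu_t(\bar\chi_t)$ satisfies $|z_t|\le C(\alpha+\delta+\mathsf n)$.

For $t\le\tau$, (10) gives $|\xi_t-J_tz_t|\le C|z_t|^2$. Using (16) and (17) again, we obtain $|n_t|\le C(\alpha^2+\delta+\mathsf n^2)$ for almost every $t$, with $\mathsf n$ depending on $t$. So the jointly measurable process $(|n_t|-C(\alpha^2+\delta))_+$ has $L^{12}$ norm at most $C/N$ for almost every $t$. By Minkowski's inequality,

$$|n|_{\mathbb L}\le C(\alpha^2+\delta)+\mathsf q,\qquad\text{where }\|\mathsf q\|_{12}\le C/N.$$

Applying the causal inverse path by path gives

$$\xi=1_{[0,\tau]}\big(\mathsf M(\Xi)+(I-\mathsf K)^{-1}n\big).\tag{18}$$

Hence $\alpha\le|\mathsf M(\Xi)|_{\mathbb L}+C_1(\alpha^2+\delta+\mathsf q)$, where $C_1\le C$ does not depend on $r\le c_0/\Lambda$. Choose $r=\min\{c_0/\Lambda,\ 1/(2C_1)\}$. Since $\alpha\le r$, the quadratic term can be absorbed:

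$$\alpha\le2C_1\delta+2\big(|\mathsf M(\Xi)|_{\mathbb L}+C_1\mathsf q\big).$$

The bracket has $L^{12}$ norm at most $CN^{-1/2}$, which proves the first bound.

On $\{\tau<1\}$ we have $\alpha=r$. If $2C_1\delta\le r/2$, Markov's inequality gives the second bound.

Finally, (18) gives $|\xi-\mathsf M(\Xi)|_{\mathbb L}\le C|n|_{\mathbb L}+1_{\tau<1}|\mathsf M(\Xi)|_{\mathbb L}$. The third bound follows from the first two and Hölder's inequality. ∎

#### Proof of (i)

Let $f$ be bounded and scalar, so that $Y_f'$ can be identified with an element of $\mathbb L$. We take expectations in (16), term by term.

- The term $\mathsf M(Y_f)$ is centred.
- We have $|\mathsf R_t^f\mathbb E\xi|\le C\eta[Y_f']_1$, because $\mathbb E\xi=\mathbb E[\xi-\mathsf M(\Xi)]$.
- By Lemma B.1(b), the third term equals $\langle\mathsf M(Y_f'),\mathsf M(\Xi)\rangle+\langle\mathsf M(Y_f'),\xi-\mathsf M(\Xi)\rangle$, up to an error of at most $\alpha^2P^N((Y_f')^\sharp)$. Lemma B.1(d) bounds the mean of the first inner product by $CN^{-1}[Y_f'']_{4/3}$.
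- The second inner product, the error and $R_f$ are each bounded by a product of two factors. One has $L^6$ norm at most $C\eta$, by Lemma B.4. The other has $L^{6/5}$ norm at most $c[Y_f'']_{4/3}$, by Lemma B.1(a,b).

The last argument also applies to $1_{\tau<1}|\tilde\mu_t(f)|\le c\,1_{\tau<1}P^NY_f''$. Together with (13), these bounds give

$$\big|\mathbb E[1_{\tau=1}\hat\mu_t^N(f)]-\mu_t^*(f)\big|\le C\eta\,\mu_t^*(f^2)^{1/2}.$$

By duality, $\mathbb E[1_{\tau=1}\hat\mu_t^N]=\varrho\,\mu_t^*$ for some $\varrho\ge0$ with $\mu_t^*((\varrho-1)^2)\le C\eta^2$.

By the Donsker–Varadhan formula, $\mathrm{KL}(\bar\mu_t^N\|\mu_t^*)$ is the supremum of $\bar\mu_t^N(f)$ over bounded $f$ with $\mu_t^*(e^f)=1$. Fix such an $f$. The inequality $\varrho f\le\varrho\log\varrho-\varrho+e^f$ gives

$$\mathbb E[1_{\tau=1}\hat\mu_t^N(f)]\le\mu_t^*(\varrho\log\varrho-\varrho+1)\le\mu_t^*((\varrho-1)^2)\le C\eta^2.$$

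It remains to treat the event $\{\tau<1\}$. Define $\hat\omega^i$ and $\hat{\mathcal D}^i$ as in Lemma B.1, but with the unstopped shifts $u^{\hat\xi}(X^i)$. Then $X^i=X(\hat\omega^i)$ on all of $[0,1]$. Since $|\hat\xi^{(3)}|\le2\lambda$, these shifts have squared $L^2$ norm at most $2\lambda^2T$. So Girsanov's theorem applies, and $\|\log\hat{\mathcal D}^i\|_2\le C$.

Suppose that a functional $V$ satisfies $Pe^V\le2$. Markov's inequality gives $\mathbb P(V(\hat\omega^i)+\log\hat{\mathcal D}^i>x)\le2e^{-x}$, and so $\|V(\hat\omega^i)_+\|_2\le C$. Apply this to $V=r\Theta$ and to $V=f(X_t)+\log W_t$. Since $|\log W_t|\le C\Theta$, we obtain $\|f(X_t^i)_+\|_2\le C$. Therefore

$$\mathbb E[1_{\tau<1}\hat\mu_t^N(f)]\le\mathbb P(\tau<1)^{1/2}\,\big\|\max_if(X_t^i)_+\big\|_2\le CN^{-3}N^{1/2}.$$

This proves $\mathrm{KL}(\bar\mu_t^N\|\mu_t^*)\le C\eta^2$. In (7), the terms involving $F_t$ add up to a number in $[0,\frac\lambda2|m-m_t|^2]$. By Pinsker's inequality, this is at most $\lambda\,\mathrm{KL}(\bar\mu_t^N\|\mu_t^*)$. Part (i) follows.

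#### Proof of (ii)

Centre $f$, so that $\mu_t^*(f)=0$ and $|f|\le2$. Define

$$\mathsf I=Y_f+\mathsf R_t^f\,\Xi,\qquad\sigma_t^2(f)=P\mathsf I^2.$$

Then $P\mathsf I=0$ and $[\mathsf I]_{48}\le C$. By (16), (17) and Lemma B.4, $\|\tilde\mu_t(f)-\mathsf M(\mathsf I)\|_6\le C\eta$. The difference $\hat\mu_t^N(f)-\tilde\mu_t(f)$ vanishes on $\{\tau=1\}$ and has $L^6$ norm at most $C$. Hence

$$\|\hat\mu_t^N(f)-\mathsf M(\mathsf I)\|_2\le C\eta.\tag{19}$$

Let $V=(\mathsf I^\sharp)^2$. The Itô isometry gives

$$N\,\mathbb E\mathsf M(\mathsf I)^2=P(\mathsf I^\circ)^2+\mathbb EP^NV,\qquad\sigma_t^2(f)=P(\mathsf I^\circ)^2+PV.$$

By Lemmas B.1(a,b) and B.4, $\|P^NV-PV\|_1\le C(N^{-1/2}+\delta)$. With (19), this proves the mean squared error bound.

For the limit theorem, let $M$ be the stochastic integral part of $\sqrt N\,\mathsf M(\mathsf I)$. Its terminal bracket $P^NV$ tends to $PV$ in probability. Stop $M$ when its bracket reaches $PV+1$, which happens with vanishing probability. For real $x$, the process $\exp(\mathrm ixM+x^2\langle M\rangle/2)$ is then a bounded martingale started at one. So the characteristic function of $M_1$, conditionally on the initial positions, tends to $e^{-x^2PV/2}$ in $L^1$. The classical central limit theorem for $N^{-1/2}\sum_i\mathsf I^\circ(X_0^i)$ and (19) complete the proof.

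#### Proof of (iii)

Put $\Omega_s=\exp\int_0^s\kappa_u\,du$. We may assume that $\Omega_t<\infty$. Both sides of (iii) are continuous under bounded Lebesgue-almost-everywhere convergence of $f$. We may therefore take $f$ tame and centred.

By Lemma B.3 and the Riesz theorem, there is a deterministic square-integrable path $\ell$ such that
$$\mathsf R_t^f(I-\mathsf K)^{-1}(J_sz_s)_{s}=\int_0^t\langle\ell_s,z_s\rangle\,ds$$
for all square-integrable paths $z$. With $j_s=\langle\ell_s,\bar\chi_s\rangle$, this gives $\mathsf I=W_tf(X_t)+\int_0^tW_sj_s(X_s)\,ds$.

Let $f_s$ solve $Df_s+\varepsilon Lf_s+\bar gf_s=-j_s$ with $f_t=f$. By Itô's formula,

$$\mathsf I=f_0(X_0)+\int_0^t\sqrt{2\varepsilon_s}\,W_s\nabla f_s(X_s)\cdot dB_s.$$

Since $W_s\le\Omega_s$, identity (9) yields

$$\sigma_t^2(f)\le Q:=p_0(f_0^2)+2\int_0^t\varepsilon_s\Omega_s\,\mu_s^*(|\nabla f_s|^2)\,ds<\infty.$$

We bound $Q$ by using $f_s$ to force the linearised equation. On $[0,t]$, let $k$ solve $Dk=\varepsilon L(k-2\Omega_sf_s)$ with $k_0=f_0$. By (8),

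$$\tfrac d{ds}\mu_s^*(f_sk_s)=-\mu_s^*(j_sk_s)+2\varepsilon_s\Omega_s\,\mu_s^*(|\nabla f_s|^2).$$

Put $\zeta=(I-\mathsf K)^{-1}\big(1_{s\le t}\,J_s\mu_s^*(\bar\chi_sk_s)\big)_s$ and $h=k+h^\zeta$. Integrating the last display, and using the definition of $\ell$ and (14), we obtain

$$Q=\mu_t^*(fk_t)+\mathsf R_t^f\zeta=\mu_t^*(fh_t).$$

Moreover, $\zeta_s=J_s\mu_s^*(\bar\chi_sh_s)$ on $[0,t]$. So Lemma B.2 applies to $h$ with $\psi=2\Omega_sf_s$ and $\gamma=0$. Completing the square in (15) gives

$$\dot{\mathcal E}\le\kappa_s\mathcal E+2\varepsilon_s\Omega_s^2\,\mu_s^*(|\nabla f_s|^2).$$

Since $H_0=0$, we have $\mathcal E_0\le p_0(f_0^2)$, and therefore $\mathcal E_t\le\Omega_tQ$. As $f$ is centred, Cauchy–Schwarz gives $Q^2\le\mu_t^*(f^2)\,\mathcal E_t\le\mu_t^*(f^2)\,\Omega_tQ$. This proves (iii).

#### Proof of (iv)

Let $\mathcal A_sf=b_s\cdot\nabla f+\varepsilon_sLf+\bar g_sf$. This function has linear growth, so $\sup_s[Y''_{\mathcal A_sf}]_{48}\le c'$. For $t\le\tau$, Itô's formula and (8) give

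$$(\hat\mu_t^N-\mu_t^*)(f)=(\hat\mu_0^N-p_0)(f)+\int_0^t(\tilde\mu_s-\mu_s^*)(\mathcal A_sf)\,ds+\int_0^t\tilde\mu_s\big(\varepsilon\nabla\psi^\xi\cdot\nabla f+\gamma^\xi f\big)ds+M_t+E_t.$$

Here $|E_t|\le2\delta\|f\|_\infty$, and $M$ is a martingale.

By (16), (17) and Lemma B.4, the first integrand has $L^1$ norm at most $c'(N^{-1/2}+\delta)$. Put $V=\Theta e^{r\Theta}\sup_sW_s$. By (11), the second integral is at most $c'\alpha P^NV$ in absolute value, uniformly in $t$. Also $\langle M\rangle_\tau\le c'N^{-1}P^N(V^2)$.

Lemma B.1(a), Lemma B.4 and Doob's inequality now bound the expected supremum over $[0,\tau]$ by $c'(N^{-1/2}+\delta)$. The event $\{\tau<1\}$ contributes at most $2\|f\|_\infty CN^{-6}$. ∎

### B.3 Proof of Corollary 3.4

By (5) and (6), the quantities $|a|$, $|\bar g_t|$, $|\dot m_t|$ and $\|\dot H_t\|_{\rm op}$ are bounded by polynomials in $\lambda$ and $\Lambda_0$. Choose such a polynomial $C_0\ge1$ that bounds both $|\bar g_t|$ and $\kappa_t$. With $\varepsilon\rho=C_0^2$, we have $S=1$, $\Lambda\le2+\Lambda_0$ and $T\le1+C_0^2G^2/\rho$.

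It remains to bound $\mathsf w$. Let $q=50$, and let $k_s$ solve $Dk+\varepsilon Lk+q\bar gk=0$ with $k_t=1$. Then $PW_t^q=p_0(k_0)$. Write $\mu=\mu_s^*$. Since $\mu(\bar g)=0$,

$$|\mu(\bar gk^2)|=\big|\mu\big(\bar g\,(k^2-\mu(k)^2)\big)\big|\le2C_0\operatorname{Var}_\mu(k)^{1/2}\mu(k^2)^{1/2}.$$

By (8), the Poincaré inequality and Young's inequality,

$$\tfrac d{ds}\mu(k^2)=2\varepsilon\mu(|\nabla k|^2)-(2q-1)\mu(\bar gk^2)\ge-\tfrac12(2q-1)^2\mu(k^2).$$

Hence $p_0(k_0^2)\le e^{2q^2}$, so $\mathsf w\le e^{q}$, an absolute constant. The claim follows from Theorem 3.3. ∎

### B.4 Proof of Proposition 3.5

Let $(\bar X^i,\bar W^i)$ be independent copies of $(X,W)$, driven by the same initial positions and Brownian motions as the particles. The $\bar W^i$ are bounded. By Theorem 3.2 of Howard and Nüsken (2026), the measure $\nu_t=N^{-1}\sum_i\bar W_t^i\delta_{\bar X_t^i}$ has mean $\mu_t^*$.

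Let $d_t=\sup_f|\nu_t(f)-\mu_t^*(f)|$, where $f$ ranges over $1$-Lipschitz functions with $|f|\le1$. Symmetrisation, the contraction principle for bounded multipliers, and desymmetrisation (Ledoux and Talagrand, 1991) give

$$\mathbb Ed_t\le c'\Big(N^{-1/2}+\mathbb E\,\mathcal W_1\Big(\tfrac1N\sum_i\delta_{\bar X_t^i},\ \mathrm{Law}(X_t)\Big)\Big).$$

For laws with uniformly bounded moments of every order, this expected Wasserstein distance is at most $c'\vartheta_N$ (Fournier and Guillin, 2015, Theorem 1).

Now put $\mathsf D_t=\max_i|X_t^i-\bar X_t^i|+\sum_i|w_t^i-\bar W_t^i/N|$. Then $\mathsf D_0=0$ and $d_{\rm BL}(\hat\mu_t^N,\mu_t^*)\le\mathsf D_t+d_t$. The Brownian terms cancel in $X^i-\bar X^i$. The positional drift and the centred potential $g(\cdot,\mu)-\mu(g(\cdot,\mu))$ are bounded and Lipschitz. So, for almost every $t$,

$$\dot{\mathsf D}_t\le c'(\mathsf D_t+d_t)+2\sum_iw_t^i|\mathrm{err}_t^i|.$$

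Grönwall's inequality gives $\mathbb E\sup_t\mathsf D_t\le c'(\vartheta_N+\delta_N)$.

For $f\in C_b^2$, the processes $\bar W_t^if(\bar X_t^i)$ are independent Itô processes with bounded coefficients. Independence and Doob's inequality give $\mathbb E\sup_t|\nu_t(f)-\mu_t^*(f)|\le c'N^{-1/2}$. Since $|\hat\mu_t^N(f)-\nu_t(f)|\le c'\mathsf D_t$, the result follows. ∎
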